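# Quasi-Polynomial Stabilization Cost over Networks of Gaussian Links with a Unique Minimum Cut

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear plant with Gaussian disturbances and all eigenvalues outside the unit circle is controlled through a network of independent point-to-point Gaussian links under average power constraints. The sensor sees the state and the past control inputs, but no link has feedback of its own. Suppose that the powers exceed by a factor $1+\delta$ a level at which the cut-set condition holds with equality, and that the minimum cut at that level is unique. We show that, for small $\delta$, the second moment of the state can be kept below $\exp(\log^{36}(1/\delta))$. The cut-set lower bound is of order $1/\delta$, whereas hop-by-hop block coding has a cost exponential in a power of $1/\delta$. The proof rests on a coding theorem for a single Gaussian link. With one feedback bit per $\ell$ channel uses and vanishing excess power, data can be streamed at capacity for $e^{c\ell}$ channel uses, with latency $O(\ell^{35})$ and error probability $e^{-c\ell}$.

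## I. Introduction

A relay inside a control loop can pass its noise on, which lowers the rate, or wait until it can decode, which lets the state grow exponentially. Zaidi, Oechtering, Yüksel and Skoglund [1] studied this problem for Gaussian networks. Their necessary conditions come from cut-set bounds and their sufficient conditions mostly from linear policies. The two differ already for a cascade, and the authors attribute the looseness of cut-set bounds to the need to transmit in real time.

We ask what it costs to operate at the cut-set bound. For networks of point-to-point links with a unique minimum cut, real-time operation turns out to cost no rate, and only a quasi-polynomial amount of state variance.

### A. Problem Formulation

The plant is
$$X_{t+1}=AX_t+BU_t+W_t,\qquad X_t\in\mathbb R^n. \tag{1}$$
The pair $(A,B)$ is controllable and every eigenvalue of $A$ has modulus greater than one. The vectors $X_0,W_0,W_1,\dots$ are independent, centered, nondegenerate Gaussian, and the $W_t$ are identically distributed.

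The network is a finite directed graph whose nodes are a sensor, a controller and relays. No link enters the sensor or leaves the controller. Link $i$ has output $Y^i_t=S^i_t+Z^i_t$, where the $Z^i_t$ are standard Gaussian and independent of each other and of $X_0$ and the $W_t$.

As in [1], the sensor's transmissions at time $t$ are functions of $X_{[0,t]}$ and $U_{[0,t-1]}$. A relay's transmissions are functions of what it received before time $t$. The input $U_t$ is a function of what the controller received up to time $t$. Given nominal powers $P_i>0$ and a margin $\delta>0$, we require
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E(S^i_t)^2\le(1+\delta)P_i\quad\text{for every link } i. \tag{2}$$

**Definition 1.1.** The *optimal cost* $J(\delta)$ is the infimum of $\sup_t\mathbb E\|X_t\|^2$ over all policies satisfying (2).

A cut is a set of nodes containing the sensor but not the controller. Its cut-set consists of the links leaving it, and its value is the sum of $C_i=\frac12\log(1+P_i)$ over these links.

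**Definition 1.2.** The network is *critical* if the least value of a cut is $\log|\det A|$. It has a *unique minimum cut* if all minimizing cuts have the same cut-set.

Uniqueness can fail only on finitely many hyperplanes in the space of link capacities. Logarithms are natural. Constants, including those in $O(\cdot)$, may depend on the plant and the nominal network.

### B. Literature Review

For a scalar plant and one Gaussian link, linear policies are optimal and the cost is of order $1/\delta$ [2], [3]. Lower bounds for vector plants are given in [4]. Parallel links are treated with nonlinear codes in [5] and with linear codes in [6], [7]. In these problems the transmitter can learn the channel output exactly. The streaming scheme of [8] for cascades likewise assumes perfect feedback on every hop.

In our network, feedback for a link must travel over other noisy links and so has finite rate. With perfect feedback, the Schalkwijk–Kailath recursion [9] gives streaming codes at every rate below capacity [10]. Linear schemes break down when the feedback is noisy [11]. The modulo scheme of [12] comes close to capacity when the feedback link is much stronger than the forward link. Error exponents under rate-limited feedback are studied in [13].

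Without feedback, a block code within $\delta$ of capacity needs length of order $\delta^{-2}$ [14]. For discrete channels, stop feedback lowers the mean length to $O(\delta^{-1}\log\delta^{-1})$ [15]. A delay of $D$ steps in the loop makes the cost exponential in $D$. We know of no earlier scheme for the Gaussian channel with finite-rate feedback whose latency is smaller than every power of $1/\delta$.

Our construction borrows several ideas:

- the Schalkwijk–Kailath recursion [9];
- the interval algorithm [16], used in the spirit of posterior matching [17];
- transmission above capacity followed by resolution of the remaining uncertainty [18];
- soft covering [19];
- moment-preserving reduction of a measure by Carathéodory's theorem [20];
- an auxiliary energy variable, as in microcanonical simulation [21];
- rare high-power corrections [22].

### C. Main Contributions

- Section III shows that a Gaussian link with vanishing feedback rate and vanishing excess power can stream at capacity, with latency polylogarithmic in the horizon.
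- Section IV proves $J(\delta)\le\exp(\log^{36}(1/\delta))$ for small $\delta$, for every critical network with a unique minimum cut. Section II records the standard lower bound $c/\delta$.
- Section V applies this to the half-duplex cascade of [1] when exactly one hop is weakest.

The main new device is in Appendix C. It lets the transmitter learn how much information its last codeword delivered, from few feedback bits, while the receiver's estimate of that amount stays essentially unchanged.

## II. Necessary Condition for Stabilization

The following bound uses the entropy-power argument of [4].

**Theorem 2.1.** For a critical network there is $c>0$ such that $J(\delta)\ge c/\delta$ for $0<\delta\le1$.

*Proof.* Fix a minimum cut with cut-set $\mathcal K$, and a policy with cost $J<\infty$. Let $\mathcal G_t$ be generated by the outputs of $\mathcal K$ up to time $t$ and by all noise on links that start outside the cut. Then $U_t$ is $\mathcal G_t$-measurable. Put $h_t=h(X_t|\mathcal G_t)$, so that $h_t\le\frac n2\log(2\pi eJ/n)$. The Gaussian capacity bound and the conditional entropy-power inequality give, for a constant $c'>0$,
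$$h(X_t|\mathcal G_{t-1})-h_t\le\sum_{i\in\mathcal K}\tfrac12\log\big(1+\mathbb E(S^i_t)^2\big),$$
$$h(X_{t+1}|\mathcal G_t)\ge h_t+\log|\det A|+\tfrac n2\log(1+c'/J).$$
Average over $t$ and use concavity, (2) and criticality. The result is $\frac n2\log(1+c'/J)\le|\mathcal K|\delta/2$. ∎

## III. Gaussian Link with Low-Rate Feedback

Consider one link $Y_t=S_t+Z_t$. Fix $P>0$ and put
$$C=\tfrac12\log(1+P),\qquad R=C/\log2,\qquad\beta=\sqrt{1+P},\qquad\alpha=P/(1+P).$$

**Definition 3.1.** A *$(T,D,\ell)$ streaming code* conveys independent fair bits over slots $1,\dots,T$ as follows.

- After every $\ell$-th slot the receiver emits one feedback bit, which reaches the transmitter $\ell^2$ slots later.
- The input $S_t$ is a function of the first $\lfloor Rt+D\rfloor$ data bits and the feedback received so far.
- At each time $t$ the receiver estimates all data bits with index at most $Rt-D$.

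If its start is delayed by $D/R$ slots, such a code delivers bits arriving at rate $R$ with latency $2D/R+O(1)$.

**Theorem 3.1.** For every $P>0$ there is $c>0$ with the following property. For all large integers $\ell$ and all $T\le e^{c\ell}$, there is a $(T,\ell^{35},\ell)$ streaming code that always satisfies
$$|S_t|\le\ell,\qquad\sum_{t\le T}S_t^2\le TP+\ell^2\sqrt T,$$
and whose estimates are all correct with probability at least $1-e^{-c\ell}$.

Let $\phi$ and $q$ be the densities of $\mathcal N(0,1)$ and $\mathcal N(0,1+P)$. If $S\sim\mathcal N(0,P)$, then $\beta(S-\alpha Y)$ is $\mathcal N(0,P)$ and independent of $Y$. Writing the joint density in two ways gives, for all real $s,y$,
$$j(s,y):=\log\frac{\phi(y-s)}{q(y)}=C+\frac{s^2-\beta^2(s-\alpha y)^2}{2P}. \tag{3}$$

Put $\eta=2^{-\ell}$ and $\mathcal A=\eta\mathbb Z\cap[-\ell,\ell]$. A quantity is *negligible* if it is at most $(T\ell)^{O(1)}e^{-c'\ell}$ for a constant $c'>0$. Two laws are *close* if their total variation distance is negligible.

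We first construct a transmitter that carries no data. A *protocol* is a sequence of steps in a fixed periodic order. Each step is either a channel use or a feedback bit delivered at once. The transmitter has private randomness and the receiver is deterministic.

**Proposition 3.1.** For all large $\ell$ there is a protocol with inputs in $\mathcal A$ whose period has $N$ channel uses and $f$ feedback bits, where $\ell^{16}\le N\le2\ell^{16}$ and $f\le N/(2\ell)$. Over its first $T$ periods:

(a) the law of the outputs is close to the i.i.d. law with density $q$;

(b) except with negligible probability, $\big|\sum_{u\le t}(j(S_u,Y_u)-C)\big|=O(N\ell^2)$ for all $t$;

(c) except with negligible probability, at the end of each period the receiver correctly determines all inputs of the earlier periods.

The proof is given in the Appendix.

*Proof of Theorem 3.1.*

*Step 1: removing the waits.* Run $N+f$ independent copies of the protocol, and divide time into stages of $N$ slots. Copy $i$ starts in stage $i$ and then takes one step per stage.

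In any stage the running copies are at different positions of the period. So at most $N$ of them use the channel and at most $f$ feed back a bit, with equality once all have started. The feedback bits of a stage depend only on earlier stages. They arrive before the stage ends, because $(f+1)\ell+\ell^2\le N$.

There are $O(N^2)$ idle slots. They carry the input zero and are omitted from the sequences, sums and products below. The combined system satisfies (a). Write $Y^t$ for the outputs up to time $t$, and similarly $S^t$. For some $L=O(\ell^{32})$, except with negligible probability, we have for all $t\le T$
$$\Big|\sum_{u\le t}j(S_u,Y_u)-tC\Big|=O(\ell^{34}),\qquad S^{t-L}\text{ is decoded correctly from }Y^t. \tag{4}$$

*Step 2: replacing the randomness by data.* For a fixed feedback sequence $F$, let $p(s^t\|F)$ be the probability that the randomized transmitter sends $s^t$. It depends only on the feedback received before slot $t$, and $\sum_{s_t}p(s^t\|F)=p(s^{t-1}\|F)$. Subdivide $[0,1)$ into nested intervals with these lengths.

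Let $\Theta$ be the uniform variable whose binary digits are the data. Choose $S_t$ so that $\Theta$ lies in the interval $I_t$ of $S^t$. Under both the old and the new transmitter, $(S^t,Y^t)$ has density $p(s^t\|F)\prod_u\phi(y_u-s_u)$, with $F$ computed from the outputs. Hence (a) and (4) still hold. Given $(S^t,Y^t)$, the variable $\Theta$ is uniform on $I_t$.

*Step 3: the length of $I_t$.* Let $p_Y$ be the density of $Y^t$. By Bayes' rule,
$$-\log|I_t|=\sum_{u\le t}j(S_u,Y_u)-\log\frac{p_Y(Y^t)}{\prod_uq(Y_u)}-\log\Pr(S^t|Y^t). \tag{5}$$
By (a), the second term lies in $[-1,1]$ except with negligible probability. Given $Y^t$, at most $|\mathcal A|^L$ input sequences agree with the receiver's estimate of $S^{t-L}$. So $\Pr(S^t|Y^t)\ge e^{-\ell}|\mathcal A|^{-L}$ except with negligible probability. Therefore, except with negligible probability,
$$|I_t|=\exp\big(-tC+O(\ell^{34})\big)\quad\text{for all }t\le T. \tag{6}$$

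*Step 4: latency.* Let $D=\ell^{35}$, and let $\Theta_t$ be $\Theta$ truncated to $\lfloor Rt+D\rfloor$ digits. When (6) holds at time $t$, we have $|\Theta-\Theta_t|\le e^{-\ell}|I_t|$. By conditional uniformity, $\Theta_t\in I_t$ except with negligible probability. The actual transmitter uses $\Theta_t$ in place of $\Theta$, and falls silent if $\Theta_t$ is outside its previous interval. It agrees with the transmitter of Step 2 except with negligible probability.

At time $t$ the receiver knows $I_{t-L}$, whose length is at most $e^{-\ell}2^{-(Rt-D)}$ by (6). This determines the required digits unless $\Theta$ is within that distance of a multiple of $2^{-\lfloor Rt-D\rfloor}$. That event has probability at most $2e^{-\ell}$.

*Step 5: energy.* We have $\sum S_t^2=\sum Y_t^2-\sum Z_t^2-2\sum S_tZ_t$. By (a) and chi-square tail bounds, $\sum Y_t^2-\sum Z_t^2\le TP+O(\ell\sqrt T)$ except with negligible probability. The last sum is sub-Gaussian with variance proxy $\ell^2T$, so its modulus exceeds $\ell^{3/2}\sqrt T$ with negligible probability. The transmitter can therefore fall silent rather than violate the stated energy bound.

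The total error probability is negligible, and hence at most $e^{-c\ell}$ when $T\le e^{c\ell}$ and $c$ is small enough. ∎

**Remark 3.1.** The theorem also holds when the receiver transmits over a Gaussian reverse link of any fixed positive signal-to-noise ratio. Repeating each feedback bit $\ell$ times antipodally makes feedback errors negligible.

## IV. Networks with a Unique Minimum Cut

**Theorem 4.1.** In the model of Section I-A, let the network be critical and have a unique minimum cut. Then, for all sufficiently small $\delta$,
$$c/\delta\le J(\delta)\le\exp\big(\log^{36}(1/\delta)\big).$$

*Proof.* The lower bound is Theorem 2.1. For the upper bound take
$$T=\delta^{-3}+O(1),\qquad\ell=\lceil K_0\log(1/\delta)\rceil,\qquad D=\ell^{35}.$$
The constant $K_0$ is chosen so large that Theorem 3.1 applies to every link and the negligible quantities below sum to at most $\delta^{10}$.

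*Step 1: reduction to tracking.* The controller keeps
$$\hat X_t=A\hat X_{t-1}+BU_{t-1}+G_t,\qquad\hat X_0=0.$$
The correction $G_t$ takes countably many values and depends on signals received before time $t$. Choose $K$ with $A+BK$ stable, and let $U_t$ be $K\hat X_t$ plus a tag of norm at most one. The tag encodes $G_{t+1}$ and any bits that the controller wishes to pass to the sensor.

By induction the sensor can read every tag. It therefore knows $\tilde X_t=X_t-\hat X_t$, which satisfies
$$\tilde X_t=A\tilde X_{t-1}+W_{t-1}-G_t.$$
Since $A+BK$ is stable, $\sup_t\mathbb E\|X_t\|^2=O(1+\sup_t\mathbb E\|\tilde X_t\|^2)$.

Steps 2 and 3 give a scheme for a frame of $T$ slots. Step 4 protects it against failures and joins the frames.

*Step 2: routing.* Let $\mathcal K$ be the minimum cut-set and $R_A=\log_2|\det A|$. By uniqueness, multiplying the capacities outside $\mathcal K$ by some $\theta<1$ leaves the minimum cut value unchanged. Decompose a maximum flow for the reduced capacities into paths from sensor to controller. Every link of $\mathcal K$ is saturated, and every path contains exactly one such link.

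On each link of $\mathcal K$ use Theorem 3.1. On every other link use a block code of length $\ell$, rate $\frac{1+\theta}2C_i$ and codeword energy at most $\ell P_i$. Such codes exist with negligible maximal error probability [23]. All inputs have modulus at most $\ell$.

For each link of $\mathcal K$ fix a flow path through it. Its feedback bits follow this path to the controller, pass to the sensor in a tag, and follow the path again to the link's transmitter. They never cross $\mathcal K$. They add $O(1)$ bits per block to links that have spare rate, and their delay is $O(\ell)\le\ell^2$.

Split a data stream of rate $R_A$ among the paths, in proportion to their flows and with bounded discrepancy. Hold each bit for the same fixed time on every link of its path. In any interval, the number of bits offered to a link then exceeds its flow times the interval's length by at most $O(1)$. Serve these bits in order, padding with zeros. A holding time $O(D)$ suffices, and the whole schedule is deterministic. The stream arrives with a fixed latency $D'=O(D)$.

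The data need not be fair bits, provided that they are independent of the link noises in the frame. For each link of $\mathcal K$, consider the bits it is offered when no error occurs, and add a fixed mask modulo two. A uniformly random mask would make them independent and fair. Hence some fixed mask gives negligible error probability. Masks are chosen separately for each frame, in order of time. A union bound shows that the whole stream is delivered except with negligible probability.

*Step 3: quantization.* Count time from the start of the frame, and suppose that $\mathbb E\|\tilde X_0\|^2=O(1)$. Write $\{\cdot\}$ for the fractional part, let $Q=[-\frac12,\frac12]^n$, and put
$$\rho_m=e^{\ell^2}\,2^{\{m\ell R_A\}/n}(1+1/T)^m.$$
Let $\bar W_m$ be the disturbance accumulated from time $m\ell$ to time $(m+1)\ell$. Starting from $x_0=\tilde X_0$, the sensor computes
$$x_{m+1}=A^\ell x_m+\bar W_m-z_{m+1},$$
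where $z_{m+1}\in\rho_{m+1}\mathbb Z^n$ is chosen so that $x_{m+1}\in\rho_{m+1}Q$.

Except with negligible probability, $x_0\in\rho_0Q$ and $\bar W_m\in\rho_{m+1}Q$ for all $m$. Then $z_{m+1}$ lies in $\rho_mA^\ell Q+2\rho_{m+1}Q$. Since $\rho_{m+1}\le4\rho_m$, the number of lattice points in this set is at most
$$\frac{\operatorname{vol}(\rho_mA^\ell Q+3\rho_{m+1}Q)}{\rho_{m+1}^n}\le|\det A|^\ell\Big(\frac{\rho_m}{\rho_{m+1}}\Big)^n\big(1+12\|A^{-\ell}\|_\infty\big)^n\le2^{\lfloor(m+1)\ell R_A\rfloor-\lfloor m\ell R_A\rfloor}.$$
The last step uses $12\|A^{-\ell}\|_\infty\le1/T$, which holds for large $K_0$.

Thus the indices of the $z_m$ form a stream of rate $R_A$. The controller applies the correction $A^{D'+\ell}z_m$ at time $(m+1)\ell+D'$, using its decoded index. Invalid indices are ignored.

If nothing fails, $\tilde X_t$ equals $A^{t-m\ell}x_m$ plus the disturbance accumulated since time $m\ell$, for some $m$ with $t-m\ell=O(D)$. So there is a power of two $H=e^{O(D)}$ with two properties. Every possible correction has norm at most $H$. Except with negligible probability, $\|\tilde X_t\|_\infty<H/2$ throughout the frame.

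*Step 4: a guard.* Fix a path of $\nu$ links from sensor to controller. Put $\kappa=\nu+n$ and take $T$ to be a multiple of $\kappa$. At each time $t$ divisible by $\kappa$, the sensor rounds $\tilde X_t/H_t$ to a vector $v_t\in\mathbb Z^n$. The scale $H_t\in[1,H]$ is specified below.

In $n$ consecutive slots the sensor adds $5\ell$ times the coordinates of $v_t$ to its input on the path. In the corresponding slots, each node of the path rounds its received signal to a multiple of $5\ell$. It passes the remainder to its ordinary decoder. If it is a relay, it adds the multiple to its next input on the path.

Ordinary inputs have modulus at most $\ell$. So a link with noise $Z$ changes the forwarded integer by at most $|Z|\mathbf 1\{|Z|>\ell\}$. The controller thus obtains $\hat v_t$ with $\mathbb E\|\hat v_t-v_t\|^4$ negligible. It adds $H_tA^\kappa\hat v_t$ to $G_{t+\kappa}$.

Alternate two phases.

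- In an *acquisition phase* only the guard operates. The scale $H_t$ runs through $H,H/2,\dots,1$, which takes $O(D)$ slots.
- In a *frame*, $H_t=H$ and Steps 2 and 3 are started afresh.

We always have $\|\tilde X_t-H_tv_t\|_\infty\le H_t/2$. Hence, whatever the ordinary decoders do,
$$\mathbb E\|\tilde X_{t+\kappa}\|^4=O(H_t^4),\qquad\mathbb E\|v_t\|^4=O(1). \tag{7}$$
The second bound follows from the first because $H_t\ge H_{t-\kappa}/2$. So each frame starts as Step 3 assumes, and $\sup_t\mathbb E\|\tilde X_t\|^2=O(H^2)$.

It remains to check (2). Except with probability $\delta^{10}$, all link noises in a frame have modulus at most $\ell$, nothing fails, and every $v_t$ in the frame is zero. By (7) and the Cauchy–Schwarz inequality, $\mathbb E\|v_t\|^2=O(\delta^5)$ during frames.

For an integer $v$ and $|s|\le\ell$ we have $(s+5\ell v)^2\le s^2+35\ell^2v^2$. The expected energy on link $i$ in one acquisition phase and one frame is therefore at most
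$$TP_i+O\big(\ell^2\sqrt T+\ell^2D+\ell^2T\delta^5\big)\le(1+\delta)P_iT$$
for small $\delta$. Hence $J(\delta)\le\exp(O(\ell^{35}))$, which proves the theorem. ∎

## V. Cascade Network

In the half-duplex cascade of [1, Sec. III], $L$ hops are active in turn. Fix the power allocation, and let $P_i$ be the nominal signal-to-noise ratio of hop $i$ in its active slots. Powers are long-run averages, as in (2).

**Corollary 5.1.** Let the plant be as in Section I-A. Suppose that exactly one hop attains $\min_iP_i$, and that
$$\log|\det A|=\frac1{2L}\log\big(1+\min_iP_i\big).$$
When the powers are multiplied by $1+\delta$, the plant can be stabilized with cost at most $\exp(\log^{36}(1/\delta))$, for all small $\delta$.

*Proof.* Treat $L$ steps as one. The resulting plant has the controllable pair $(A^L,[A^{L-1}B,\dots,B])$, and each hop is used once per step. Apply the policy of Theorem 4.1. Only the tag depends on the signal received in the current round, and it can be placed in the last control input of the round. The states inside a round change the bound $\exp(O(\ell^{35}))$ by a constant factor. ∎

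**Remark 5.1.** For one relay and unequal hops, the necessary condition of [1, Theorem 3.1] is therefore sufficient for these plants. The cost bound holds whichever hop is the weaker.

## VI. Conclusions

On a network of Gaussian links with a unique minimum cut, the cut-set bound can be approached at quasi-polynomial cost. Any fixed amount of spare capacity outside the cut carries enough feedback for this.

The exponent 36 has not been optimized, and we do not know whether the optimal cost is polynomial in $1/\delta$. We make no claim of computational efficiency. Tied minimum cuts, broadcast and interference are not covered.

## Appendix: Proof of Proposition 3.1

Most slots carry codewords at a rate slightly above capacity. This makes the output look Gaussian and leaves few bits unresolved. The difficulty is property (b). The sum of the $j(S_u,Y_u)$ tends to wander like a random walk, and the input power must pull it back. Power changes that the receiver can predict would violate (a); compare the power–delay tradeoff of [24]. The transmitter therefore keeps the imbalance in a private variable, the *battery*, whose law given the outputs stays essentially fixed.

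Put
$$k=\ell^{10},\qquad\Delta=\sqrt{k\ell},\qquad h=\lceil6\Delta\rceil,\qquad M=\lceil e^{kC-2\Delta}\rceil.$$
For vectors define $\varepsilon(v)=\|v\|^2/(2P)$ and $\varepsilon'(v,y)=\varepsilon(\beta(v-\alpha y))$. Let $\gamma_a$ be the Gamma density with shape $a$ and unit scale. Put $\gamma=\gamma_{100k}$ and $\gamma^*=\gamma_{201k/2}$. If $V\sim\mathcal N(0,PI_m)$, then $\varepsilon(V)\sim\gamma_{m/2}$. Unimodality and Stirling's formula give
$$\|\gamma_a'\|_1=2\max\gamma_a\le2/\sqrt a\qquad(a\ge2). \tag{8}$$

### A. Two Lemmas

**Lemma A.1.** There are codewords $c(g,i)\in\mathcal A^k$, with labels $g\in\{0,1\}^h$ and indices $1\le i\le M$, and a decoder $\hat\imath(g,y)$, with the following properties. Let $(g,i)$ be uniform, $V=c(g,i)$ and $Y=V+Z$. Let $r\sim\gamma$ be independent of these. Then:

1. the law of $r+\varepsilon(V)$ is close to $\gamma^*$;
2. the law of $(Y,r+\varepsilon'(V,Y))$ is close to $q^{\otimes k}\otimes\gamma^*$;
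3. except with negligible probability, $\hat\imath(g,Y)=i$ and $|\varepsilon'(V,Y)-k/2|\le\Delta$.

*Proof.* We use two standard bounds for $M'$ independent random codewords on a channel with information density $\iota$.

- The mean decoding error probability is at most $\Pr(\iota\le\log M'+\ell)+e^{-\ell}$. This is Shannon's bound; see [14].
- The mean total variation distance between the codebook's output law and the ensemble's output law is at most $\Pr(\iota>\log M'-\ell)+e^{-\ell/2}$. This is soft covering [19].

First let $V\sim\mathcal N(0,PI_k)$. Then the laws in 1 and 2 equal their targets. Both $\varepsilon(V)$ and $\varepsilon'(V,Y)$ have density $\gamma_{k/2}$, so both are within $\Delta/2$ of $k/2$ except with negligible probability. On that event, by (3), the information density of $V\mapsto Y$ is within $\Delta$ of $kC$.

Regard the variables in 1 and 2 as outputs of channels with input $V$. Their information densities are $\log\frac{\gamma(r)}{\gamma^*(b)}$ and $\sum_uj(V_u,Y_u)+\log\frac{\gamma(r)}{\gamma^*(b)}$, where $b$ denotes the respective scalar output. We have $\gamma\le1$ and
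$$\Pr\big(\gamma^*(b)<e^{-\ell}\big)\le\Pr(b>200k)+200ke^{-\ell}.$$
So both information densities are at most $kC+\Delta+\ell$, except with negligible probability.

Draw independent Gaussian codewords. Since $\log(2^hM)\ge kC+2\Delta$, soft covering gives 1 and 2 on average. Shannon's bound for the $M$ codewords of each label gives the decoder. Fix a codebook for which all these errors are negligible, together with the probabilities of $|\varepsilon'-k/2|>\Delta/2$ and $\|V\|_\infty>\ell$.

Finally round the codewords to $\mathcal A^k$. This changes the law of $(g,i,Y)$ negligibly. Outside a negligible event it changes $\varepsilon$ and $\varepsilon'$ by $O(k\ell\eta)$, which is harmless by (8). ∎

**Lemma A.2.** If two probability laws on $[k/2-\Delta,k/2+\Delta]$ have the same moments of orders less than $\ell$, then their convolutions with $\gamma$ are close.

*Proof.* The density $\gamma$ is the $\ell$-fold convolution of $\gamma_{100k/\ell}$. Differentiating each factor once and using (8) gives $\|\gamma^{(\ell)}\|_1\le(\frac15\sqrt{\ell/k})^\ell$. Expand $\gamma(\cdot-u)$ about $u=k/2$ to degree $\ell-1$. The polynomial parts have equal averages under the two laws. The remainder has $L^1$ norm at most $\Delta^\ell\|\gamma^{(\ell)}\|_1/\ell!\le(e/5)^\ell$. ∎

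### B. Reference Laws and Two Subroutines

The receiver's *view* $\mathcal Y$ consists of all outputs so far. The transmitter holds a real number $\xi$ and other variables, collectively called $\sigma$. These include the battery $b$ and a bit string called the *record*. Initially $\xi\sim\mathcal N(0,P)$ and $b\sim\gamma^*$ are independent.

Real numbers are fed back after rounding to multiples of $\eta$, using $O(\ell)$ bits each. A probability vector is rounded through its partial sums, so zero entries remain zero. Whenever an instruction is undefined, a fixed default is used.

After each operation we specify a *reference law* for $(\mathcal Y,\xi,\sigma)$. It will be close to the result of applying that operation to the previous reference law. The first reference law is the true initial law. The receiver computes its messages from the reference laws.

Markov kernels do not increase total variation distance, so these errors add and the true law stays close to the reference law. For the same reason, the failure probability of an operation may be bounded by starting it from the reference law. Every reference law will satisfy:

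**(R1)** The outputs are i.i.d. with density $q$, and $\xi\sim\mathcal N(0,P)$ is independent of $(\mathcal Y,\sigma)$.

Before and after each block round and each renewal, described below, it will also satisfy:

**(R2)** The battery has density $\gamma^*$ and is independent of $\mathcal Y$.

If a marginal of $(\mathcal Y,\sigma)$ is close to some law, we may *adjust* it to equal that law. We keep the conditional law of the remaining variables, and we keep $\xi$ independent. This is a negligible change.

**Refinement.** Let $[x]$ be the nearest point of $\mathcal A$ to $x$, and let $\tau=O(\ell)$ be the least integer with $\beta^{-\tau}\le\eta^3$. To refine a number $\xi_0$, repeat for $0\le t<\tau$: send $[\xi_t]$, feed back $[Y_t]$, and put $\xi_{t+1}=\beta(\xi_t-\alpha[Y_t])$. Then
$$\xi_0=\hat\xi+\beta^{-\tau}\xi_\tau,\qquad\hat\xi=\sum_{t<\tau}\alpha\beta^{-t}[Y_t]. \tag{9}$$

Suppose that $\xi_0\sim\mathcal N(0,P)$. Without rounding, $Y_0$ and $\xi_1$ would be independent, with laws $q$ and $\mathcal N(0,P)$. Rounding the input shifts the Gaussian law of $Y_0$ given $\xi_0$. Rounding the output shifts the Gaussian law of $\xi_1$ given $Y_0$. Each costs $O(\eta)$ in total variation. By induction, the law of $(Y_0,\dots,Y_{t-1},\xi_t)$ is close to $q^{\otimes t}\otimes\mathcal N(0,P)$ for each $t\le\tau$.

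Except with negligible probability, all $|\xi_t|$ and $|Y_t|$ are at most $\ell$, and no $\xi_t$ is within $\eta^2$ of a discontinuity of $[\cdot]$. On this event (3) gives
$$\sum_{t<\tau}\big(j([\xi_t],Y_t)-C\big)=\varepsilon(\xi_0)-\varepsilon(\xi_\tau)+O(\ell^2\eta). \tag{10}$$
Moreover, once the receiver knows $\xi_\tau$ to within $\eta^2$, it recovers every input $[\xi_t]$ by running the recursion backward.

**Disclosure.** Let $a$ be a component of $\sigma$ with at most $2\ell$ possible values. The receiver computes the reference law $\pi$ of $a$ given $\mathcal Y$, and feeds back its rounding $\bar\pi$.

Divide the line into cells of length $\eta^2$. Divide each cell into half-open pieces, one for each value of $a$, with relative lengths $\bar\pi$. The transmitter draws $\xi_0$ uniformly from piece $a$ of the cell containing $\xi$. It refines $\xi_0$ and keeps $\xi_\tau$ as the new $\xi$. The receiver reads the cell and the piece $\hat a$ containing $\hat\xi$. This uses $O(\ell^2)$ feedback bits.

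To analyze this, start from the reference law and adjust the conditional law of $a$ to $\bar\pi$. Then $\xi_0$ is independent of $\mathcal Y$. Its density is the cellwise average of the $\mathcal N(0,P)$ density, which we may replace by that density itself. Given $\mathcal Y$, $\xi_0$ and the new outputs, the law of $\sigma$ is the old reference law conditioned on $\mathcal Y$ and on $a$ being the piece of $\xi_0$.

The point $\xi_0$ lies within $\ell\eta^3$ of an endpoint of a piece with probability $O(\ell^2\eta)$. By (9), the receiver therefore reads the correct cell and piece except with negligible probability. The new outputs and $\xi_\tau$ have nearly the product law found above. We can thus define the new reference law by (R1) and the following rule:

**(D)** Given the new view, $\sigma$ has the old reference law conditioned on the old view and on $a=\hat a$.

The conditioning is defined because $\bar\pi_{\hat a}>0$ implies $\pi_{\hat a}>0$. A disclosure also reveals the cell of the old $\xi$. It therefore lets the receiver recover the inputs of the preceding disclosure.

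### C. Block Round

**Transmission.** The transmitter draws $(g,i)$ from its conditional law given $r+\varepsilon(V)=b$ in the experiment of Lemma A.1. It sends $V=c(g,i)$ and keeps $r=b-\varepsilon(V)$.

Let $Y$ be the received block, and let $w$ be the posterior law of $g$ given $Y$ in that experiment. By (R2) and Lemma A.1, we can adjust the law so that (R1) holds and, given the view,
$$g\sim w\quad\text{and}\quad r\sim\gamma\quad\text{are independent}. \tag{11}$$

For each label $g$, the receiver computes $\varepsilon'(c(g,\hat\imath(g,Y)),Y)$ and clips it to $[k/2-\Delta,k/2+\Delta]$. Call the result $u_g$. For the true label, $u_g=\varepsilon'(V,Y)$ except with negligible probability. Lemma A.1 therefore gives
$$\mathbb E\Big\|\sum_gw_g\,\gamma(\cdot-u_g)-\gamma^*\Big\|_1\quad\text{is negligible}. \tag{12}$$

The transmitter must now learn $u_g$ for its own label. There are too many labels to feed back all these values, and disclosing $g$ would destroy (12). Instead we shrink the set of possible labels while preserving the moments of $u_g$.

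**Pruning.** There are $h$ pruning steps. After step $m$ the reference law has the following properties, given the view.

- The variable $r\sim\gamma$ is independent of $g$.
- The first $m$ bits of $g$ lie in a list of at most $\ell$ prefixes, known to both ends.
- The moments of $u_g$ of orders less than $\ell$ are the same as under $w$.

For $m=0$ this is (11), with the empty prefix.

For step $m$, extend the listed prefixes by one bit. At most $2\ell$ extensions $p$ have positive probability $\omega_p$ given the view. Let $\mu_p\in\mathbb R^\ell$ be the conditional mean of $(1,u_g,\dots,u_g^{\ell-1})$ given the view and $p$. Consider the polytope
$$\Big\{x\ge0:\ \sum_px_p\mu_p=\sum_p\omega_p\mu_p\Big\}.$$
Its elements are probability vectors, and it contains $\omega$. Each vertex has at most $\ell$ nonzero coordinates. By Carathéodory's theorem,
$$\omega=\sum_a\theta_ax^a$$
is a convex combination of at most $2\ell$ vertices. A fixed ordering of the possible supports makes this choice measurable.

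The receiver feeds back the stochastic matrix $\theta_ax^a_p/\omega_p$. The transmitter draws $a$ from the row of its own prefix. In the reference law we use the unrounded matrix, which is a negligible change. The transmitter then discloses $a$.

By (D) and Bayes' rule, the prefix now has law $x^{\hat a}$. The law of $g$ given its prefix is unchanged, and $r\sim\gamma$ remains independent of $g$. The moments are unchanged because $x^{\hat a}$ lies in the polytope. The receiver announces the support of $x^{\hat a}$ with $2\ell$ bits. This restores all three properties, using $O(\ell^3)$ feedback bits for the step.

**Recharging.** After step $h$ the list contains at most $\ell$ complete labels. The receiver feeds back $u_g$ for each of them. The transmitter sets $b=r+u_g$, using the rounded value for its own label. It appends the position of that label in the list to the record.

By Lemma A.2, (8) and (12), the law of $(\mathcal Y,b)$ is close to the one required by (R2), and we adjust it to that law. By (3), except with negligible probability, the $k$ slots of the codeword contribute
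$$\sum(j-C)=\varepsilon(V)-\varepsilon'(V,Y)=b_{\rm old}-b_{\rm new}+O(\eta). \tag{13}$$

### D. Renewal

The record is correlated with the battery, so it cannot yet be disclosed. A renewal first removes this dependence.

The transmitter draws $\zeta$ from $\mathcal N(0,PI_{201k})$, conditioned on $\lfloor\varepsilon(\zeta)/\eta\rfloor=\lfloor b/\eta\rfloor$. By (R2), $\zeta$ is Gaussian and independent of the view. Given the view, the record depends on $\zeta$ only through $\lfloor\varepsilon(\zeta)/\eta\rfloor$.

The transmitter refines each coordinate of $\zeta$. Let $\zeta'$ be the vector of residuals and $\hat\zeta$ the vector of estimates (9). The new battery is $b=\varepsilon(\zeta')$. By (10), except with negligible probability, these slots contribute $b_{\rm old}-b_{\rm new}$ to $\sum(j-C)$, up to a negligible error.

Except with negligible probability, $|\varepsilon(\zeta)-\varepsilon(\hat\zeta)|=O(k\ell^2\eta^3)$. Since $\gamma^*$ is bounded and unimodal, it follows that
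$$\lfloor\varepsilon(\zeta)/\eta\rfloor=\lfloor\varepsilon(\hat\zeta)/\eta\rfloor$$
except with negligible probability. The right side is a function of the view. We may therefore condition the record on it in place of the left side, and replace the law of the new outputs and $\zeta'$ by the product law. In the resulting reference law, (R1) holds and $b\sim\gamma^*$ is independent of the pair consisting of the view and the record.

The transmitter now discloses the record bit by bit. By (D), each disclosure preserves this independence, so (R2) holds at the end.

Finally it starts a new record, containing the $201k\tau$ inputs used to refine $\zeta$. These are functions of the view and $\zeta'$, and are kept in $\sigma$ during the disclosures. The first record of the protocol starts with the same number of bits, all zero.

### E. Completion of the Proof

A period consists of $\ell^6$ block rounds followed by one renewal.

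The block rounds use $O(\ell^6h\ell^3)=O(\ell^{14.5})$ feedback bits. The record has $O(k\ell^2)$ bits, so the renewal uses $O(k\ell^4)=O(\ell^{14})$ feedback bits. Codewords occupy $\ell^6k=\ell^{16}$ slots, and every other slot is followed by at least one feedback bit. Thus, for large $\ell$,
$$\ell^{16}\le N\le\ell^{16}+f\le2\ell^{16},\qquad f\le N/(2\ell).$$

Property (a) follows from (R1).

For (b), combine (10), (13) and the contribution of the renewals. Moving $\xi$ within its cell changes $\varepsilon(\xi)$ negligibly. So at the end of any period, $\sum(j-C)$ equals the initial value of $b+\varepsilon(\xi)$ minus its current value, up to a negligible error. By (R1) and (R2), both values are $O(k)$ except with negligible probability. Within a period each term is $O(\ell^2)$, unless some noise sample exceeds $\ell$ in modulus. This proves (b).

For (c), exclude the negligible failure events above.

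- The inputs of each disclosure are recovered during the next disclosure.
- The inputs used to refine $\zeta$ are recovered from the record of the next period.
- The list positions in a period's record give its labels $g$, and the decoder $\hat\imath$ then gives its codewords.

Hence all inputs of a period are known by the end of the next one. ∎
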